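# A Short Proof of the Consistency of the Penalized MLE for Normal Mixtures in Mean and Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** The likelihood of a univariate normal mixture with unequal variances is unbounded. Chen, Tan and Zhang (2008) showed that a suitable penalty on the variances gives a strongly consistent estimator of the mixing distribution, provided that a finite upper bound on the number of components is known. We give a short proof of their theorem. Clipping each component density from above and below, and integrating by parts once, yields a single likelihood inequality valid on the whole parameter space. No partition of that space, covering argument or general consistency theorem is needed. The proof also permits a weaker penalty. For nonrandom penalties meeting their other two conditions, and when the fitted order exceeds the true order, the weaker requirement is necessary for the consistency of all sequences whose penalized likelihood is at least that of the truth.

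*Key words and phrases:* Hellinger distance, normal mixture, penalized likelihood, strong consistency, total variation.

## 1. Introduction

Finite normal mixtures are a standard model for data drawn from several subpopulations. With $\phi$ the standard normal density, a mixture of order $p$ has density
$$
f(x;G)=\sum_{j=1}^p \frac{\pi_j}{\sigma_j}\,\phi\Big(\frac{x-\theta_j}{\sigma_j}\Big),
$$
where $G$ ranges over
$$
\Gamma=\Big\{(\pi_j,\theta_j,\sigma_j)_{j=1}^p:\ \pi_j\ge 0,\ \sum_j\pi_j=1,\ \theta_j\in\mathbb R,\ \sigma_j>0\Big\}.
$$
We also write $G$ for the mixing distribution, which puts mass $\pi_j$ at $(\theta_j,\sigma_j^2)$, and $G(\lambda)$ for its distribution function at $\lambda=(\theta,\sigma^2)$.

Let $X_1,X_2,\dots$ be independent with density $f_0=f(\cdot\,;G_0)$, where $G_0$ has exactly $p_0\le p$ support points. If $p_0<p$, we place $G_0$ in $\Gamma$ by adding standard normal components of weight zero. The error of an estimate $G$ is measured by
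$$
H(G,G_0)=\iint_{\mathbb R\times\mathbb R^+}|G(\lambda)-G_0(\lambda)|\,e^{-|\theta|-\sigma^2}\,d\theta\,d\sigma^2 .
$$

For $p\ge2$, the log-likelihood $l_n(G)=\sum_{i=1}^n\log f(X_i;G)$ has no maximum, since a component can collapse onto an observation (Day, 1969). One remedy is to constrain the variances (Hathaway, 1985; Tanaka and Takemura, 2006). Another is to maximize
$$
pl_n(G)=l_n(G)+p_n(G),
$$
where the penalty $p_n$ discourages small variances. A maximizer is called a penalized maximum likelihood estimator (PMLE).

Ciuperca, Ridolfi and Idier (2003) studied the consistency of the PMLE for $p=p_0$, and Chen, Tan and Zhang (2008, Theorems 3–5) established it for every finite $p\ge p_0$. The latter proof first bounds the number of observations in short intervals, uniformly over their lengths. It then divides $\Gamma$ into $p+1$ regions by recursively chosen thresholds. One region is treated directly, $p-1$ by applying the method of Wald (1949) to surrogate densities, and the last by the theorem of Kiefer and Wolfowitz (1956). The simplest earlier proof known to us is that of Chen (2017), which streamlines the concentration inequality and the surrogate density within the same plan. Tanaka (2009) treats location-scale mixtures of known order, using a partition, a covering argument and the consistency theorem of Tanaka and Takemura (2006).

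In this paper that plan is replaced by one inequality. Let
$$
h^2(G)=\int\Big\{\sqrt{f(x;G)}-\sqrt{f_0(x)}\Big\}^2dx=2-2\int\sqrt{f(x;G)f_0(x)}\,dx
$$
and $\log^+t=\max(0,\log t)$. We show that for fixed $p$, almost surely and uniformly over $G\in\Gamma$,
$$
l_n(G)-l_n(G_0)\le -n\,h^2(G)+\sum_{j=1}^p\log^+(1/\sigma_j)+o(n). \tag{1.1}
$$
The penalty then only has to cancel the sum.

Two ideas behind (1.1) are borrowed. Pal, Woodroofe and Meyer (2007, Lemmas 1 and 2) proved Hellinger consistency of the log-concave MLE by bounding a unimodal density away from zero and integrating its logarithm by parts. Steps 2 and 3 of our Lemma 2 adapt their argument. Balabdaoui and Doss (2018) followed the same approach for two-component mixtures of symmetric log-concave densities, after showing that the fitted density is bounded. The second idea, that a very narrow component captures at most one observation, is used by Tanaka (2009). What we add is to clip the components one at a time. This joins the two ideas, and it requires neither a bound on the fitted density nor any knowledge of its modes.

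Section 2 contains three lemmas. Section 3 proves consistency and examines how large the penalty must be, and Section 4 concludes. Beyond basic measure theory, we use only the strong law of large numbers and the Dvoretzky–Kiefer–Wolfowitz inequality.

## 2. Technical Lemmas

Let $F$ be the distribution function of $f_0$, and $F_n$ the empirical distribution function of $X_1,\dots,X_n$. Put
$$
M=\max\{\sup_x f_0(x),\,8\},\qquad K_0=\int f_0\log f_0\,dx,\qquad B=\int\sqrt{f_0}\,dx .
$$
These are finite, because $f_0$ lies between positive multiples of two normal densities. The first lemma contains all the probability in the proof.

**Lemma 1.** *Almost surely, $l_n(G_0)=nK_0+o(n)$, and for all large $n$,*
$$
\sup_x|F_n(x)-F(x)|\le\sqrt{(\log n)/n}, \tag{2.1}
$$
$$
|X_i-X_k|>n^{-4}\qquad(1\le i<k\le n). \tag{2.2}
$$

*Proof.* The first claim is the strong law. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956), with the constant of Massart (1990), states that $P\{\sup_x|F_n(x)-F(x)|>t\}\le 2e^{-2nt^2}$ for all $n\ge1$ and $t>0$. Hence (2.1) fails with probability at most $2n^{-2}$. Conditioning on $X_k$ gives $P(|X_i-X_k|\le n^{-4})\le 2Mn^{-4}$, so (2.2) fails with probability at most $Mn^{-2}$. Both bounds are summable, and the Borel–Cantelli lemma applies. $\square$

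The next lemma is deterministic. Together with Lemma 1, it gives (1.1).

**Lemma 2.** *If $n\ge2$ and the sample satisfies (2.1) and (2.2), then for every $G\in\Gamma$,*
$$
l_n(G)\le nK_0-n\,h^2(G)+\sum_{j=1}^p\log^+(1/\sigma_j)+r_n,
$$
*where $r_n=10p\sqrt n\,(\log n)^{3/2}+2B\sqrt{pn}$.*

*Proof.* Let $u_j(x)=\pi_j\sigma_j^{-1}\phi\{(x-\theta_j)/\sigma_j\}$. Clip each $u_j$ to the range $[n^{-1},n^4]$ and add the results:
$$
v_j=\max\{n^{-1},\min(u_j,n^4)\},\qquad g=v_1+\dots+v_p .
$$

*Step 1: each component exceeds $n^4$ at no more than one observation.* Since $u_j\le v_j\max(1,u_j/n^4)$, we have
$$
\log f(x;G)\le\log g(x)+\sum_{j=1}^p\log^+\{u_j(x)/n^4\}.
$$
The bound $|z|\phi(z)\le 1/2$ gives $|x-\theta_j|\,u_j(x)\le1/2$. Thus $u_j(x)>n^4$ forces $|x-\theta_j|<n^{-4}/2$, which by (2.2) holds for at most one observation. As $u_j\le1/\sigma_j$ everywhere, summing over the sample gives
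$$
l_n(G)\le n\int\log g\,dF_n+\sum_{j=1}^p\log^+(1/\sigma_j). \tag{2.3}
$$

*Step 2: $\log g$ has small total variation.* Each $v_j$ is Lipschitz and equals $n^{-1}$ outside a bounded interval. It is nondecreasing to the left of $\theta_j$ and nonincreasing to the right. So $\log v_j$ rises by at most $5\log n$ and falls by the same amount. Because $g\ge v_j$,
$$
\int\frac{|g'|}{g}\,dx\le\sum_{j=1}^p\int\frac{|v_j'|}{v_j}\,dx\le 10p\log n .
$$
Now integrate by parts. The boundary terms vanish because $\log g$ is bounded, and (2.1) gives
$$
\int\log g\,d(F_n-F)=-\int(F_n-F)\,\frac{g'}{g}\,dx\le\frac{10p(\log n)^{3/2}}{\sqrt n}. \tag{2.4}
$$

*Step 3: the expectation of $\log g$.* From $v_j\le u_j+n^{-1}$ we get $\sqrt{g}\le\sqrt{f(\cdot\,;G)}+\sqrt{p/n}$. Applying $\log t\le2(\sqrt t-1)$ with $t=g/f_0$ yields
$$
\int\log g\,dF-K_0\le 2\int\sqrt{gf_0}\,dx-2\le-h^2(G)+2B\sqrt{p/n}. \tag{2.5}
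$$
Adding (2.4) and (2.5), and substituting in (2.3), proves the lemma. $\square$

The last lemma passes from densities to mixing distributions. It is a standard consequence of the identifiability of finite normal mixtures (Teicher, 1963), and we include the whole argument.

**Lemma 3.** *If $G_n\in\Gamma$ and $h(G_n)\to0$, then $H(G_n,G_0)\to0$. If also $p=p_0$, then the weights, means and variances of $G_n$ converge to those of $G_0$, after relabelling the components of each $G_n$.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the conclusions hold. Choose it so that the parameters $(\pi_{nj},\theta_{nj},\sigma_{nj})$ of $G_n$ have limits
$$
(\pi_j,\theta_j,\sigma_j)\in[0,1]\times[-\infty,\infty]\times[0,\infty],
$$
and so that $f(x;G_n)\to f_0(x)$ for almost every $x$. The latter is possible because the square roots converge in $L^2$.

Let $J=\{j:|\theta_j|<\infty,\ 0<\sigma_j<\infty\}$. For $j\notin J$ and $x\ne\theta_j$, the $j$th term of $f(x;G_n)$ tends to zero. If $\sigma_j=\infty$, this holds because the term is at most $1/\sigma_{nj}$. Otherwise $z_n=|x-\theta_{nj}|/\sigma_{nj}\to\infty$, and the term is at most $z_n\phi(z_n)/|x-\theta_{nj}|\to0$. Therefore
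$$
f_0(x)=\sum_{j\in J}\frac{\pi_j}{\sigma_j}\,\phi\Big(\frac{x-\theta_j}{\sigma_j}\Big)
$$
almost everywhere, and by continuity everywhere.

Distinct normal densities are linearly independent. Indeed, among finitely many of them, the one with the largest variance (with ties broken by the largest mean) dominates all the others as $x\to\infty$. It follows that $G_0$ is the sum of the point masses $\pi_j$ at $(\theta_j,\sigma_j^2)$, $j\in J$. In particular $\sum_{j\in J}\pi_j=1$, so the remaining weights tend to zero. Hence $G_n(\lambda)\to G_0(\lambda)$ off the finitely many lines $\theta=\theta_j$ and $\sigma^2=\sigma_j^2$, $j\in J$. Dominated convergence gives $H(G_n,G_0)\to0$.

If $p=p_0$, the $p_0$ support points of $G_0$ use up all $p$ indices. The limiting parameters are then a permutation of the true ones. $\square$

## 3. Strong Consistency of the PMLE

### 3.1 Conditions on the penalty

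The conditions of Chen, Tan and Zhang (2008) are as follows.

**C1.** $p_n(G)=\sum_{j=1}^p\tilde p_n(\sigma_j)$.

**C2.** $\sup_{\sigma>0}\max\{0,\tilde p_n(\sigma)\}=o(n)$, and $\tilde p_n(\sigma)=o(n)$ for each fixed $\sigma>0$.

**C3.** For all large $n$, $\tilde p_n(\sigma)\le4(\log n)^2\log\sigma$ whenever $0<\sigma\le 8/(nM)$.

The penalty may depend on the data, in which case the conditions are required almost surely. We also allow it to take the value $-\infty$. In place of C3, our proof needs only

**C3′.** $a_n:=\sup_{\sigma>0}\max\{0,\ \tilde p_n(\sigma)+\log^+(1/\sigma)\}=o(n)$.

Conditions C2 and C3 imply C3′. To see this, note that $8/(nM)\le1$. For $\sigma\le8/(nM)$ and large $n$, C3 gives
$$
\tilde p_n(\sigma)+\log^+(1/\sigma)\le\{4(\log n)^2-1\}\log\sigma\le0 .
$$
For $\sigma>8/(nM)$ we have $\log^+(1/\sigma)\le\log(nM/8)=o(n)$, and the first part of C2 bounds $\tilde p_n(\sigma)$.

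### 3.2 Consistency when $p\ge p_0$

The cases $p=p_0$ and $p>p_0$ are proved together.

**Theorem 1.** *Let $p_0\le p<\infty$, and let the penalty satisfy C1, C2, and either C3 or C3′. With probability one, every sequence $G_n\in\Gamma$ such that*
$$
\liminf_{n\to\infty}\,n^{-1}\{pl_n(G_n)-pl_n(G_0)\}\ge0 \tag{3.1}
$$
*satisfies $h(G_n)\to0$ and $H(G_n,G_0)\to0$. If $p=p_0$, its weights, means and variances converge to those of $G_0$, up to relabelling.*

*Proof.* Condition C3′ holds in either case. By C1 and C2, $p_n(G_0)=o(n)$, so Lemma 1 gives $pl_n(G_0)=nK_0+o(n)$ almost surely. By Lemmas 1 and 2, almost surely, for all large $n$ and all $G\in\Gamma$,
$$
pl_n(G)\le nK_0-n\,h^2(G)+p\,a_n+r_n .
$$
Since $p\,a_n+r_n=o(n)$, subtraction gives
$$
n^{-1}\{pl_n(G)-pl_n(G_0)\}\le-h^2(G)+o(1), \tag{3.2}
$$
where the $o(1)$ term does not depend on $G$. Thus (3.1) forces $h(G_n)\to0$, and Lemma 3 gives the rest. $\square$

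Condition (3.1) holds whenever $pl_n(G_n)-pl_n(G_0)>c$ for a constant $c>-\infty$. Theorem 1 therefore contains Theorems 3, 4 and 5 of Chen, Tan and Zhang (2008). Our way of placing $G_0$ in $\Gamma$ is immaterial, since any other fixed representation of $G_0$ changes $pl_n(G_0)$ by $o(n)$.

By (3.2), $\sup_\Gamma pl_n$ is almost surely finite for large $n$. Since this supremum is at least $pl_n(G_0)$, we obtain the following.

**Corollary 1.** *Under the conditions of Theorem 1, any PMLE is strongly consistent. So is any estimator whose penalized log-likelihood is almost surely within $o(n)$ of the supremum.*

### 3.3 The required size of the penalty

Given C2, condition C3′ is strictly weaker than C3, as $\tilde p_n(\sigma)=\min(0,\log\sigma)$ shows. When $p>p_0$, it cannot be weakened further in Theorem 1.

**Theorem 2.** *Let $p_0<p<\infty$, and let a nonrandom penalty satisfy C1 and C2 but not C3′. Then there is a sequence $G_n\in\Gamma$, depending on the data, such that $pl_n(G_n)\ge pl_n(G_0)$ for all $n$ and $H(G_n,G_0)$ does not tend to zero.*

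*Proof.* There are $b>0$, an infinite set $N$ of integers, and numbers $s_n>0$ such that
$$
\tilde p_n(s_n)+\log^+(1/s_n)\ge2bn\qquad(n\in N).
$$
By C2, $s_n\to0$ along $N$. For $n\in N$, form $G_n$ by multiplying the weights of $G_0$ by $e^{-b}$ and replacing one of its zero-weight components by $(\pi,\theta,\sigma)=(1-e^{-b},X_1,s_n)$. Then $f(X_i;G_n)\ge e^{-b}f_0(X_i)$ for $i\ge2$, and
$$
\frac{f(X_1;G_n)}{f_0(X_1)}\ge\frac{(1-e^{-b})\phi(0)}{Ms_n}.
$$
Hence, for large $n\in N$,
$$
pl_n(G_n)-pl_n(G_0)\ge-bn+\log(1/s_n)+\tilde p_n(s_n)-\tilde p_n(1)-O(1)\ge bn-o(n)>0 .
$$
For all other $n$, take $G_n=G_0$.

Let $\sigma_*^2$ be the smallest variance in the support of $G_0$. For large $n\in N$, we have $G_n(\lambda)-G_0(\lambda)=1-e^{-b}$ whenever $\theta>X_1$ and $\sigma_*^2/2<\sigma^2<\sigma_*^2$. So $H(G_n,G_0)$ is bounded away from zero for these $n$. $\square$

Theorem 2 concerns the full class of sequences covered by Theorem 1. It does not assert that the exact maximizer is inconsistent, and it says nothing about $p=p_0$.

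## 4. Concluding Remarks

Inequality (1.1) explains why a light penalty is enough. A collapsing component exceeds the level $n^4$ at no more than one observation, and gains at most $\log^+(1/\sigma_j)$ there. Once the components are clipped, the log-density has total variation $O(\log n)$. This is negligible when multiplied by the Kolmogorov distance between $F_n$ and $F$, wherever the parameters lie.

Both the spacing argument and the integration by parts rely on the observations being one-dimensional. We make no claim about multivariate mixtures.
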